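# On the Cost of Heterogeneity in Wasserstein Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein robust federated learning centers its ambiguity set at a mixture of the clients' empirical distributions. We ask whether this mixture can be farther from a target, on average, than an i.i.d. sample of the same size from the same overall population. The answer depends on a congruence. For $n$ equally weighted training points and a target sample of $n_Q$ points, heterogeneity is harmless for all costs and all client distributions if and only if $n\equiv 0,\pm1 \pmod{n_Q}$. The inequality has constant one, holds for every positive exponential moment, and extends to arbitrary client weights with an optimal effective sample size. It can fail when the target is the population itself. For arbitrary targets we prove a comparison with leading constant one and an explicit remainder, which transfers i.i.d. mean bounds to the radius of the federated Wasserstein ball. No result requires the clients to be similar.

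## 1 Introduction

Clients in federated learning (FL) draw their data from different distributions. The WAFL method of Nguyen et al. [1] handles this by minimizing the worst-case risk over a Wasserstein ball centered at $\widehat P_\lambda$, a weighted mixture of the clients' empirical distributions. Two distances determine how large the ball must be. The distance from $\widehat P_\lambda$ to the true mixture $P_\lambda$ governs generalization, and its distance to a target sample $\widehat Q$ governs domain adaptation.

Most of what is known about such distances concerns i.i.d. samples, and $\widehat P_\lambda$ is not one. This raises a basic question: *with the overall population held fixed, can dividing it among heterogeneous clients increase the expected transport cost?* For a single test function, stratification can only reduce the variance. A transport cost, however, is a supremum over many test functions, and such suprema do not in general inherit the comparison.

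Our contributions are as follows.

- We prove that heterogeneity never increases the mean or the positive exponential moments of any transport cost, provided the target's weights satisfy a rounding condition (Theorem 3.2). The space, the client distributions and the client weights are arbitrary.
- We show that the rounding condition is necessary, already for squared Euclidean cost, and that our effective sample size is optimal. We also show that the comparison can fail for the target $P_\lambda$ at every sample size $n\ge2$ (Theorem 3.4).
- For arbitrary targets, we show that a small $\chi^2$ relaxation restores the comparison (Theorem 4.1). For costs in $[0,1]$, heterogeneity therefore adds at most $n^{-1/2}$, regardless of the dimension and the number of clients.

## 2 Related Work

**Wasserstein robustness with several sources.** The radius in [1] is obtained by applying the bound of Fournier and Guillin [2] to each client and taking a union bound. It does not shrink when more clients of the same size join. Later work builds ambiguity sets from one ball per source [3, 4]. Worst-case pooled *rates* can be obtained by repeating multiscale arguments such as [2] for non-identical variables, and we do not claim them as new. We compare the two sampling schemes distribution by distribution.

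**Heterogeneous versus i.i.d. sampling.** Hoeffding [5] showed that a sum of independent Bernoulli variables is dominated in convex order by the binomial with the same mean and number of trials. This answers our question on a two-point space. It also underlies the partition principle for $L_p$ discrepancy [6]. When every client is a point mass, the comparison follows from convexity, as in the comparison of sampling with and without replacement in [7]. For norms such as $W_1$, Le Cam's Poissonization gives a comparison up to a constant factor [8]. We know of no earlier comparison with constant one for general transport costs, nor of the obstruction to it.

**Structure of optimal assignments.** Our proofs use several established ideas. Assignment values satisfy the exchange axiom of valuated matroids and have substitutability properties [9, 10]. The exchange axiom is linked to tree metrics [11], a link also used to prove log-concavity results [12, 13]. Semidefinite second differences drive the rounding and interpolation arguments of [14, 15]. Determinantal sampling with prescribed marginals is studied in [16], and directionally convex comparison with Poisson processes in [17]. Recently, Xu [18] and Yang and Yu [19] proved exact identities and sharp inequalities for matchings of i.i.d. points. Our identity (5) extends Claim 1 of [19].

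## 3 Federated versus I.I.D. Sampling

### 3.1 The Mixed Empirical Distribution and Its Benchmark

Let $\mathcal Z$ be a Polish space and let $c:\mathcal Z\times\mathcal Z\to[0,\infty)$ be continuous. Write
$$T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,$$
where $\Pi(\mu,\nu)$ is the set of couplings. This function is convex in $(\mu,\nu)$. It equals $W_p^p$ when $c$ is the $p$-th power of the metric.

Client $i\in[m]$ holds $n_i\ge1$ draws from $P_i$, with empirical distribution $\widehat P_{n_i}$. All $n=\sum_i n_i$ draws are independent. For $\lambda$ in the probability simplex, put
$$P_\lambda=\sum_i\lambda_iP_i,\qquad \widehat P_\lambda=\sum_i\lambda_i\widehat P_{n_i},\qquad N_\lambda=\min_{i:\lambda_i>0}\frac{n_i}{\lambda_i}.$$
Then $1\le N_\lambda\le n$, and $N_\lambda=n$ for the standard weights $\lambda_i=n_i/n$. Our benchmark $\widetilde P_N$ is the empirical distribution of $N$ i.i.d. draws from $P_\lambda$. Throughout, $N$ is a positive integer.

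### 3.2 An Exact Comparison

**Definition 3.1.** Let $Q=\sum_{j=1}^Jq_j\delta_{y_j}$, where the $y_j$ may repeat. Let $k$ be the number of non-integers among $Nq_1,\dots,Nq_J$, and let the integer $r$ be the sum of their fractional parts. We call $Q$ *$N$-compatible* if it has such a representation with
$$\min\{r,\,k-r\}\le1 .$$

To round the numbers $Nq_j$ while preserving their sum, one must round $r$ of them up and $k-r$ down. Compatibility says that one of these directions is used at most once. In particular, the uniform distribution on $n_Q$ points is $N$-compatible when $N\equiv0,\pm1\pmod{n_Q}$.

**Theorem 3.2 (Exact comparison).** *Let $N\le N_\lambda$ and let $Q$ be $N$-compatible. For every cost $c$, all client distributions and every $s>0$,*
$$\mathbf E\,T_c(\widehat P_\lambda,Q)\le\mathbf E\,T_c(\widetilde P_N,Q),\qquad \mathbf E\,e^{sT_c(\widehat P_\lambda,Q)}\le\mathbf E\,e^{sT_c(\widetilde P_N,Q)}.\tag{1}$$

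The proof is in Appendix A. We show that $e^{sT_c}$ is a positive semidefinite kernel in any two sample points. We then pass from the federated sample to the i.i.d. sample through a sum-of-squares form of the inequality $\det A\le(\operatorname{tr}A/N)^N$.

**Remark 3.3.** For $W_p^p$ on the real line, (1) holds for every $Q$ with finite $p$-th moment. Indeed, the proof uses the target atoms only through the functions $c(\cdot,y_j)$. Apply it to $N$ equally weighted atoms with costs $N\int_{(j-1)/N}^{j/N}|x-Q^{-1}(t)|^p\,dt$, where $Q^{-1}$ is the quantile function. The resulting transport cost is at least $W_p^p(\mu,Q)$ for every $\mu$. Equality holds for $N$-point empirical distributions, because the monotone coupling is optimal.

### 3.3 Necessity of the Conditions

**Theorem 3.4 (Converse).** *Let $c(x,y)=\|x-y\|^2$ on $\mathbb R^d$. Fix any $m\ge2$ and any $n_1,\dots,n_m$. In each case below there are finitely supported $P_1,\dots,P_m$ such that*
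$$\mathbf E\,W_2^2(\widehat P_\lambda,Q)>\mathbf E\,W_2^2(\widetilde P_N,Q).$$

*(a) The weights are standard, $N=n$, and $Q$ is any distribution on affinely independent points with $\min\{r,k-r\}\ge2$.*

*(b) The weights are standard, $N=n$, $d\ge4$, and $Q=P_\lambda$.*

*(c) The weights are arbitrary, $N>N_\lambda$, $d=1$, and $Q=(1-\frac1N)\delta_0+\frac1N\delta_1$.*

The proof is in Appendix B. For a uniform target with $n_Q\nmid n$, we have $k=n_Q$ and $r=n\bmod n_Q$. The two theorems therefore give the following.

**Corollary 3.5.** *Fix $m\ge2$, local sample sizes with sum $n$, and standard weights. The inequality*
$$\mathbf E\,T_c(\widehat P_\lambda,\widehat Q)\le\mathbf E\,T_c(\widetilde P_n,\widehat Q)$$
*holds for all spaces, costs, client distributions and $n_Q$-point target samples $\widehat Q$ if and only if $n\equiv0,\pm1\pmod{n_Q}$.*

## 4 Bounds for Arbitrary Targets

Theorem 3.4(b) rules out an exact comparison for the distance that governs generalization. We now bound the possible loss. Let $\chi^2(\nu\|Q)=\int(d\nu/dQ-1)^2dQ$, with value $\infty$ unless $\nu\ll Q$.

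**Theorem 4.1 (Relaxed comparison).** *Let $N\le N_\lambda$ and let $Q$ be any distribution with $\int c\,d(P_\lambda\otimes Q)<\infty$. Let $M\sim\mathrm{Poisson}(N)$ be independent of the samples. For every $\kappa>0$,*
$$\mathbf E\inf_\nu\Big\{T_c(\widehat P_\lambda,\nu)+\kappa\,\chi^2(\nu\|Q)\Big\}\le\mathbf E\,T_c(\widetilde P_{M+1},Q)+\frac{\kappa}{N},$$
*where the infimum is over probability distributions.*

The remainder $\kappa/N$ comes from a single random quantity, the total mass of a Poisson sample. This is why the dimension and the number of clients do not appear. For a fixed sample size, write $\omega_N^2=\mathbf E\,W_2^2(\widetilde P_N,P_\lambda)$.

**Corollary 4.2.** *Let $N\le N_\lambda$. In (b) and (c), assume that $P_\lambda$ has a finite second moment.*

*(a) If $0\le c\le B$, then for every $Q$,*
$$\mathbf E\,T_c(\widehat P_\lambda,Q)\le\mathbf E\,T_c(\widetilde P_N,Q)+B/\sqrt N .$$

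*(b) If $W_2^2(\nu,P_\lambda)\le C\chi^2(\nu\|P_\lambda)$ for all $\nu$, then*
$$\big(\mathbf E\,W_2^2(\widehat P_\lambda,P_\lambda)\big)^{1/2}\le(1+4N^{-1/4})\,\omega_N+\sqrt{C/N}.$$

*(c) In Euclidean space, $\mathbf E\,W_2^2(\widehat P_\lambda,P_\lambda)\le2\omega_N^2$ with no further assumption.*

The proofs are in Appendices C and D.

**Remark 4.3.** The hypothesis in (b) concerns only the mixture. It follows from Talagrand's transport inequality, since relative entropy is at most $\chi^2$. For smooth positive densities it also follows from a Poincaré inequality [20].

The ratio $\mathbf E\,W_2^2(\widehat P_\lambda,P_\lambda)/\omega_N^2$ is thus at most $1+o(1)$, uniformly over all federations with a given mixture and $N_\lambda\ge N$, in both of the following cases.

- The mixture has a compactly supported density in dimension $d\ge5$. Use (a) and the quantization bound $\omega_N^2\gtrsim N^{-2/d}$.
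- The mixture is uniform on $[0,1]^d$ with $d\ge2$. Use (b) and $N\omega_N^2\to\infty$ [21].

## 5 Choosing $\rho$ and $\lambda$: Applications

**The radius of the Wasserstein ball.** Suppose $\mathcal Z$ has diameter $D$ and $N\le N_\lambda$. Changing one point of client $i$ changes $W_2^2(\widehat P_\lambda,P_\lambda)$ by at most $D^2\lambda_i/n_i$, and $\sum_i\lambda_i^2/n_i\le1/N$. McDiarmid's inequality and Corollary 4.2(a) give the following.

**Corollary 5.1.** *With probability at least $1-\delta$, the mixture $P_\lambda$ lies in the $W_2$-ball around $\widehat P_\lambda$ whose radius $\rho$ is given by*
$$\rho^2=\omega_N^2+\frac{D^2}{\sqrt N}\Big(1+\sqrt{\tfrac12\log(1/\delta)}\Big).$$
*On this event, the worst-case risk over the ball bounds the true risk of every model.*

Any i.i.d. bound on $\omega_N^2$ can be inserted here with its constant unchanged, including bounds that adapt to intrinsic dimension. The result applies even when each client holds one point.

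**Multi-source domain adaptation.** Let $\widehat Q$ be an independent sample of size $n_Q$ from a target domain $Q$. Restrict the weights to $\lambda_i\le n_i/n_Q$. Theorem 3.2 then applies conditionally on $\widehat Q$, with $N=n_Q$, and gives
$$\mathbf P\big[W_2^2(\widehat P_\lambda,\widehat Q)\ge t\big]\le\inf_{s>0}e^{-st}\,\mathbf E\,e^{sW_2^2(\widetilde P_{n_Q},\widehat Q)}.$$
Every Chernoff bound for the i.i.d. matching cost therefore carries over. If such weights also satisfy $P_\lambda=Q$, the federation matches $\widehat Q$ at least as well, on average, as a second sample of size $n_Q$ from the target domain itself.

## 6 Examples

**A failure with two clients.** Let $Q$ be uniform on the four points of $\{\pm1\}^3$ whose coordinates have product $1$. The midpoints of pairs of these points are $\pm e_1,\pm e_2,\pm e_3$. Hence
$$W_2^2\big(\tfrac12(\delta_x+\delta_{x'}),Q\big)=3+\tfrac12(\|x\|^2+\|x'\|^2)-\|x-x'\|_\infty .$$
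Let two equally weighted clients hold one point each. Take $P_1$ uniform on $(\pm1,0,0)$ and $P_2$ uniform on the four points $(0,\pm1,\pm1)$. The mean $\ell_\infty$ distance is $1$ across clients, $1$ within $P_1$, and $3/2$ within $P_2$. The federated cost is therefore $28/8$, and the i.i.d. cost is $27/8$. For this target, such a reversal is possible exactly when $n\equiv2\pmod4$.

**Exponentials cannot be replaced by all increasing convex functions.** Take $c(x,y)=|x-y|$ and $Q=\delta_0$. Let $P_1$ be uniform on $\{0,2\}$ and $P_2=\delta_1$, again with one point each. Then $\mathbf E(T_c-1)_+$ is $1/4$ for the federation and $3/16$ for the i.i.d. sample.

## 7 Conclusion

We determined the finite target weights for which heterogeneity can never increase an expected transport cost, together with the optimal effective sample size. For all other targets, we bounded the increase independently of how much the clients differ. We do not know whether the order $N^{-1/2}$ in Corollary 4.2(a) is optimal.

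# Appendix

We list all data points as $Z_1,\dots,Z_n$. If point $l$ belongs to client $i$, it has law $\mu_l=P_i$ and weight $w_l=\lambda_i/n_i$. Thus $\widehat P_\lambda=\sum_lw_l\delta_{Z_l}$ and $P_\lambda=\sum_lw_l\mu_l$. The condition $N\le N_\lambda$ says that $Nw_l\le1$ for all $l$.

## A Proof of Theorem 3.2

For $N=1$ the theorem is Jensen's inequality, so let $N\ge2$. Fix $z_3,\dots,z_N$ and define
$$F(x,x')=T_c\Big(\tfrac1N\big(\delta_x+\delta_{x'}+\textstyle\sum_{l=3}^N\delta_{z_l}\big),Q\Big).\tag{2}$$

**Lemma A.1.** *If $Q$ is $N$-compatible and $s>0$, then $e^{sF}$ is a positive semidefinite kernel.*

*Proof.* First suppose that $Q=\frac1N\sum_{j=1}^N\delta_{y_j}$. By Birkhoff's theorem, $NF$ is the minimum cost of a perfect matching. We claim that
$$F(x_1,x_2)+F(x_3,x_4)\ge\min\{F(x_1,x_3)+F(x_2,x_4),\ F(x_1,x_4)+F(x_2,x_3)\}.\tag{3}$$
Treat all labeled points as distinct vertices, and superimpose optimal matchings $\mathcal M$ for $(x_1,x_2)$ and $\mathcal M'$ for $(x_3,x_4)$. The four $x_i$ have degree one. Every other vertex has one edge from each matching.

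The alternating path from $x_1$ ends at another $x_i$. It has even length because the graph is bipartite, so its last edge lies in $\mathcal M'$ and it ends at $x_3$ or $x_4$. Exchanging the matchings along this path preserves their total cost and gives matchings for one of the pairings on the right of (3). This proves the claim.

Fix a point $o$ and set
$$g(x,x')=F(x,x')-F(x,o)-F(x',o)+F(o,o).$$
Applying (3) to $(x,x',z,o)$ gives
$$g(x,x')\ge\min\{g(x,z),g(z,x')\}.\tag{4}$$
Taking $z=o$ shows that $g\ge0$. By (4), the relation $g>t$ is symmetric and transitive. On any finite set, its indicator matrix is therefore a direct sum of all-ones blocks and a zero block. It follows that
$$e^{sg}=1+\int_0^\infty se^{st}\,\mathbf 1\{g>t\}\,dt$$
is positive semidefinite. Hence so is $e^{sF(x,x')}=e^{-sF(o,o)}e^{sF(x,o)}e^{sg(x,x')}e^{sF(x',o)}$.

This covers $k=0$. In the remaining cases $r=1$ or $k-r=1$. Consider the integer vectors $b$ with $\lfloor Nq\rfloor\le b\le\lceil Nq\rceil$ and sum $N$. They have the form $\lfloor Nq\rfloor+e_j$ in the first case and $\lceil Nq\rceil-e_j$ in the second. They are affinely independent, so $Nq$ has a unique representation $\sum_b\alpha_bb$ as a convex combination of them.

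Put $Q_b=\frac1N\sum_jb_j\delta_{y_j}$. For every $N$-point empirical distribution $\mu$,
$$T_c(\mu,Q)=\sum_b\alpha_b\,T_c(\mu,Q_b).\tag{5}$$
The inequality $\le$ is convexity. For the reverse, multiply an optimal plan by $N$. The result lies in the polytope of nonnegative matrices with row sums $1$ and column sums between $\lfloor Nq\rfloor$ and $\lceil Nq\rceil$. This polytope is integral by total unimodularity, so the plan is a mixture of integer plans. By uniqueness of the representation, those with column sums $b$ have total weight $\alpha_b$. This proves (5).

By (5), $e^{sF}$ is a pointwise product of kernels of the kind already treated. The Schur product theorem completes the proof. ∎

*Proof of Theorem 3.2.* We may assume that $c$ is bounded. Indeed, $T_{\min(c,R)}\uparrow T_c$ on finitely supported measures as $R\to\infty$, so monotone convergence gives the general case. For bounded $c$, the first inequality in (1) follows from the second by letting $s\downarrow0$.

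Put $\Phi(z_1,\dots,z_N)=\exp\big(sT_c(\frac1N\sum_l\delta_{z_l},Q)\big)$. Since $\Phi$ is symmetric, we can define a linear functional on homogeneous polynomials of degree $N$ in $t_1,\dots,t_n$ by
$$\Lambda(t_{l_1}\cdots t_{l_N})=\int\Phi\,d(\mu_{l_1}\otimes\cdots\otimes\mu_{l_N}).$$
A bounded continuous positive semidefinite kernel has nonnegative integral against $\sigma\otimes\sigma$ for every finite signed measure $\sigma$. Lemma A.1 therefore gives
$$\Lambda(L^2R)\ge0\tag{6}$$
for every real linear form $L$ and every homogeneous $R$ of degree $N-2$ with nonnegative coefficients.

**Step 1: Subsampling to equal weights.** The numbers $Nw_l$ lie in $[0,1]$ and sum to $N$. By the Schur–Horn theorem, they form the diagonal of a real orthogonal projection of rank $N$. Equivalently, there are $v_1,\dots,v_n\in\mathbb R^N$ with $\sum_lv_lv_l^\top=I$ and $\|v_l\|^2=Nw_l$.

Let $A(t)=\sum_lt_lv_lv_l^\top$. The Cauchy–Binet formula gives
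$$\det A(t)=\sum_{|S|=N}p_S\prod_{l\in S}t_l,\qquad p_S=\det[(v_l)_{l\in S}]^2 .$$
Evaluating and differentiating at $t=(1,\dots,1)$ shows that $\sum_Sp_S=1$ and $\sum_{S\ni l}p_S=Nw_l$. Thus $\widehat P_\lambda=\sum_Sp_S\frac1N\sum_{l\in S}\delta_{Z_l}$. Convexity of $e^{sT_c(\cdot,Q)}$ and independence of the data give
$$\mathbf E\,e^{sT_c(\widehat P_\lambda,Q)}\le\Lambda(\det A).$$

**Step 2: Removing dependence.** Let $A_j$ be the leading $j\times j$ block of $A$. For $j\ge2$, let $u_j=(A_{1j},\dots,A_{j-1,j})^\top$, and let $v_l'$ consist of the first $j-1$ coordinates of $v_l$. Then
$$\begin{aligned}A_{jj}\det A_{j-1}-\det A_j&=u_j^\top\operatorname{adj}(A_{j-1})u_j\\&=\det(A_{j-1}+u_ju_j^\top)-\det A_{j-1}\\&=\sum_{|S|=j-2}\det[u_j,(v'_l)_{l\in S}]^2\prod_{l\in S}t_l,\end{aligned}$$
where the last line is again Cauchy–Binet. Each determinant in that line is a linear form in $t$. Each $A_{ii}$ has nonnegative coefficients. Multiply by $\prod_{i>j}A_{ii}$, sum over $j$, and apply (6). The left side telescopes, giving
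$$\Lambda(\det A)\le\Lambda(A_{11}\cdots A_{NN}).$$

**Step 3: Removing heterogeneity.** Consider a product of $N$ linear forms with nonnegative coefficients. Replacing two factors $L,L'$ by two copies of their average cannot decrease $\Lambda$, by (6) and the identity
$$\Big(\frac{L+L'}2\Big)^2-LL'=\Big(\frac{L-L'}2\Big)^2.$$
Starting from $A_{11},\dots,A_{NN}$, repeatedly average two forms whose coefficient vectors are farthest apart. Each step preserves the mean vector and lowers the sum of squared distances to it by half the squared diameter. The diameter therefore tends to zero, and all forms converge to $\operatorname{tr}A/N=\sum_lw_lt_l$. Hence
$$\Lambda(A_{11}\cdots A_{NN})\le\Lambda\Big(\big(\textstyle\sum_lw_lt_l\big)^N\Big)=\displaystyle\int\Phi\,dP_\lambda^{\otimes N}=\mathbf E\,e^{sT_c(\widetilde P_N,Q)}.$$
Combining the three steps proves the theorem. ∎

## B Proof of Theorem 3.4

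For parts (a) and (b), $N=n$ and the weights are standard. Given finitely supported $P$ and $Q$, let $\overline F$ be the expectation of (2) when $z_3,\dots,z_n$ are i.i.d. from $P$. We call a finitely supported signed measure of total mass zero a *contrast*. For a contrast $\sigma$, any function of only one argument integrates to zero against $\sigma\otimes\sigma$.

**Lemma B.1.** *If $\iint\overline F\,d\sigma\,d\sigma<0$ for some contrast $\sigma$, then the strict inequality of Theorem 3.4 holds for $Q$ and some finitely supported clients. If also $Q=P$, it can be arranged to hold with target $P_\lambda$.*

*Proof.* Move a small amount of the mass of $P$ onto every point of $\operatorname{supp}\sigma$. For the second assertion, change $Q$ along with $P$. The hypothesis persists by continuity on a fixed finite set.

Choose $b\in\mathbb R^m\setminus\{0\}$ with $\sum_in_ib_i=0$, and let $P_i=P+\epsilon b_i\sigma$. For small $\epsilon$ these are probability distributions, and $P_\lambda=P$. Expand their product measure in $\epsilon$. By symmetry of the cost in the sample points, the linear term vanishes and
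$$\mathbf E\,T_c(\widehat P_\lambda,Q)-\mathbf E\,T_c(\widetilde P_n,Q)=-\frac{\epsilon^2}2\Big(\sum_in_ib_i^2\Big)\iint\overline F\,d\sigma\,d\sigma+O(\epsilon^3).$$
This is positive for small $\epsilon>0$. ∎

For $a\in[0,\infty)^J$ with $\sum_ja_j=2$, define
$$K_a=\Big\{\nu:0\le\nu\le a,\ \sum_j\nu_j=1\Big\},\qquad h_a(x)=\max_{\nu\in K_a}\langle x,\nu-a/2\rangle .$$
The symmetry $\nu\mapsto a-\nu$ shows that $h_a$ is a seminorm. Moreover,
$$\max_{\nu\in K_a}\{\langle x,\nu\rangle+\langle x',a-\nu\rangle\}=\tfrac12\langle x+x',a\rangle+h_a(x-x').\tag{7}$$
Call $a$ *spread* if all its entries are less than $1$ and at least four are positive.

**Lemma B.2.** *Let $a$ be random with finitely many values, and spread with positive probability. Then $h=\mathbf E\,h_a$ satisfies $\iint h(x-x')\,d\sigma(x)\,d\sigma(x')>0$ for some contrast $\sigma$ on $\mathbb R^J$.*

*Proof.* Suppose this integral is nonpositive for every contrast. The classical Schoenberg–Lévy representation (see [22]) states that a seminorm with this property has the form
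$$h(x)=\int|\langle x,\xi\rangle|\,d\tau(\xi)$$
for a finite positive measure $\tau$ on the sphere. We derive a contradiction using the idea that faces of zonoids are centrally symmetric.

Relabel the coordinates so that some spread value of $a$ has $a_1>0$. Using one-sided directional derivatives, define
$$O_h(v)=h'(e_1;v)-h'(e_1;-v),\qquad I(h)=\sum_{j\ge2}O_h(e_j)-O_h\Big(\sum_{j\ge2}e_j\Big).$$
The representation gives $O_h(v)=2\int\operatorname{sgn}(\xi_1)\langle v,\xi\rangle\,d\tau$, with $\operatorname{sgn}0=0$. This is linear in $v$, so $I(h)=0$.

On the other hand, $I(h)=\mathbf E\,I(h_a)$. The derivative $h_a'(e_1;v)$ is the maximum of $\langle v,\nu-a/2\rangle$ over the face of $K_a$ on which $\nu_1$ is largest. If $a_1\ge1$, this face is a point and $I(h_a)=0$.

Otherwise put $t=1-a_1$, so that $\sum_{j\ge2}a_j=1+t$. On the face, $\sum_{j\ge2}\nu_j=t$, and $\nu_j$ ranges over $[(a_j-1)_+,\min(a_j,t)]$. Therefore
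$$I(h_a)=\sum_{j\ge2}\big[\min(a_j,t)+(a_j-1)_+\big]-2t .$$
Consider the indices $j\ge2$ with $a_j\ge t$.

- If there are none, then $I(h_a)=a_1$.
- If there is exactly one, say $j$, then $I(h_a)=(1-a_j)_+$.
- If there are at least two, choose two of them. Then $I(h_a)$ is at least the sum of $\min(a_j,t)$ over the other indices $j\ge2$.

In every case $I(h_a)\ge0$, and the inequality is strict when $a$ is spread and $a_1>0$. Thus $I(h)>0$, a contradiction. ∎

Let $\mathcal R$ be the polytope of nonnegative $(n-2)\times J$ matrices with row sums $1$ and column sums at most $nq$. The *residual* of such a matrix is $nq$ minus its vector of column sums.

**Lemma B.3.** *If $\min\{r,k-r\}\ge2$, some vertex of $\mathcal R$ has a spread residual.*

*Proof.* We fill the rows one at a time. Each row takes one unit of the remaining capacity greedily, following some ordering of the columns. Any matrix built this way is a lexicographic maximum over $\mathcal R$, and hence a vertex.

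Use $n-r$ rows to remove the integer parts of $nq$. The remaining vector has entries less than $1$, total $r$, and at least $r+2$ positive entries. While $r\ge3$, remove one more unit, visiting the entries in decreasing order.

If the two largest entries sum to more than $1$, exactly one positive entry vanishes. Otherwise the largest vanishes and all others are at most $1/2$, so at least $2(r-1)\ge r+1$ positive entries remain. In both cases the three properties hold with $r-1$ in place of $r$. When the total reaches $2$, we have used $n-2$ rows and the residual is spread. ∎

*Proof of (a).* By affine independence, for each $x\in\mathbb R^J$ there are $z(x)\in\mathbb R^d$ and $\alpha(x)\in\mathbb R$ with
$$\|z(x)-y_j\|^2=\alpha(x)-x_j\quad\text{for all }j.$$
Minimizing the transport cost is thus the same as maximizing profit, where $z(x)$ earns $x_j$ per unit sent to $y_j$.

Choose profit vectors $\beta_3,\dots,\beta_n$ for which the vertex in Lemma B.3 is the unique maximizer over $\mathcal R$. This is an open condition. After a generic perturbation, every list of $n-2$ of these vectors, with repetitions allowed, has a unique optimal residual. Indeed, merging repeated rows leaves finitely many linear programs, and each has a unique solution for objectives outside finitely many hyperplanes.

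Let $P$ be uniform on $z(\beta_3),\dots,z(\beta_n)$. The optimal residual $a$ of $n-2$ independent draws from $P$ is spread with positive probability. If $n=2$, take any finitely supported $P$, since $a=2q$ is already spread. Let $\sigma$ be the contrast from Lemma B.2.

Now add the points $z(\epsilon x)$ and $z(\epsilon x')$, with $x,x'\in\operatorname{supp}\sigma$. The transport polytope has finitely many vertices. For small $\epsilon>0$, an optimal plan therefore maximizes the profit of the other $n-2$ points first, and then divides the residual optimally. By (7),
$$n\overline F(z(\epsilon x),z(\epsilon x'))=-\epsilon\,\mathbf E\,h_a(x-x')+\text{terms depending on at most one of }x,x'.$$
Lemma B.1 applies to the image of $\sigma$ under $x\mapsto z(\epsilon x)$. ∎

*Proof of (b).* In $\mathbb R^4$, take
$$P=Q=\frac1{2n}\sum_{j=1}^4\delta_{e_j}+\Big(1-\frac2n\Big)\delta_0,\qquad a=(\tfrac12,\tfrac12,\tfrac12,\tfrac12).$$
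Take $\sigma$ from Lemma B.2 and translate it into the open positive orthant. For $x\in\operatorname{supp}\sigma$ and $R\to\infty$, the cost from $Rx$ to an atom $y$ of $Q$ is $R^2\|x\|^2-2R\langle x,y\rangle+O(1)$. The other $n-2$ points have bounded costs. Since $x$ and $x'$ have positive coordinates, the term of order $R$ is minimized by letting these two points share all the mass at $e_1,\dots,e_4$. By (7),
$$n\iint\overline F(Rx,Rx')\,d\sigma\,d\sigma=-2R\iint h_a(x-x')\,d\sigma\,d\sigma+O(1).$$
This is negative for large $R$, and Lemma B.1 applies. ∎

*Proof of (c).* Choose $i$ with $w=\lambda_i/n_i>1/N$. Let $P_i=(1-\epsilon)\delta_0+\epsilon\delta_1$, and give every other client the law $\delta_0$. On $\{0,1\}$ we have $W_2^2(\mu,Q)=|\mu(\{1\})-1/N|$. Up to $O(\epsilon^2)$, the federated mean is $1/N+\epsilon n_i(w-2/N)$ and the i.i.d. mean is $1/N-\epsilon n_iw$. Their difference is $2\epsilon n_i(w-1/N)+O(\epsilon^2)$, which is positive for small $\epsilon$. ∎

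## C Proof of Theorem 4.1

For a finite nonnegative measure $\mu=\sum_la_l\delta_{x_l}$ of any total mass, define
$$G(\mu)=\inf\Big\{\int\Big[\sum_lc(x_l,y)\pi_l(y)+\kappa\Big(\sum_l\pi_l(y)-1\Big)^2\Big]dQ(y):\ \pi_l\ge0,\ \int\pi_l\,dQ=a_l\Big\}.$$
When $\mu$ is a probability distribution, this is the infimum in Theorem 4.1. For fixed locations, $G$ is convex in $a\ge0$. It is finite, because $\pi_l$ can be taken constant on a set of positive $Q$-measure where $c(x_l,\cdot)$ is bounded, and zero elsewhere.

**Lemma C.1.** *For finitely supported nonnegative measures $\mu,\eta,\eta'$,*
$$G(\mu+\eta)+G(\mu+\eta')\le G(\mu+\eta+\eta')+G(\mu).$$

*Proof.* Represent the three measures by mass vectors $a,b,b'$ on a common finite set. Maximizing pointwise in $y$ shows that the convex conjugate of $G$ is
$$H(u)=\int\varphi\Big(\max_l\{u_l-c(x_l,y)\}\Big)dQ(y),\qquad\varphi(v)=\sup_{t\ge0}\{vt-\kappa(t-1)^2\}.$$
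Convex duality gives $G(a)=\sup_u\{\langle u,a\rangle-H(u)\}$ when all $a_l>0$. This extends to the boundary by applying it on the support of $a$ and sending the other coordinates of $u$ to $-\infty$. At $a=0$ both sides equal $\kappa$.

For each $y$, the inner maximum at $u\vee u'$ is the larger of its values at $u$ and $u'$. At $u\wedge u'$ it is at most the smaller. Since $\varphi$ is nondecreasing,
$$H(u\vee u')+H(u\wedge u')\le H(u)+H(u').$$
Since $b,b'\ge0$, we also have
$$\langle u,a+b\rangle+\langle u',a+b'\rangle\le\langle u\vee u',a+b+b'\rangle+\langle u\wedge u',a\rangle .$$
Combine these inequalities and take the supremum over $u$ and $u'$. ∎

*Proof of Theorem 4.1.* Discard points of weight zero. We replace the terms $w_l\delta_{Z_l}$, one at a time, by independent Poisson samples. At step $l$, let $\mu$ be the sum of the other current terms. Let $Z^{(1)},Z^{(2)},\dots$ be fresh draws from $\mu_l$, and put
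$$\psi(j)=\mathbf E\,G\Big(\mu+\frac1N\sum_{i=1}^j\delta_{Z^{(i)}}\Big).$$
These values are finite, as one sees by using constant functions $\pi_l$ and the integrability assumption. Lemma C.1 gives $2\psi(j+1)\le\psi(j+2)+\psi(j)$. Hence $\psi(j)\ge\psi(0)+j(\psi(1)-\psi(0))$ for every integer $j\ge0$.

Let $M_l\sim\mathrm{Poisson}(Nw_l)$ be independent of everything else. Convexity of $G$ and $Nw_l\le1$ give
$$\mathbf E\,G(\mu+w_l\delta_{Z_l})\le(1-Nw_l)\psi(0)+Nw_l\,\psi(1)\le\mathbf E\,\psi(M_l).$$
After all replacements, the points form a Poisson process with intensity $\sum_lNw_l\mu_l=NP_\lambda$, and each point has mass $1/N$. Therefore
$$\mathbf E\,G(\widehat P_\lambda)\le\mathbf E\,G\Big(\frac MN\widetilde P_M\Big)\le\mathbf E\Big[\frac MN\,T_c(\widetilde P_M,Q)+\kappa\Big(\frac MN-1\Big)^2\Big].$$
The last step transports to $(M/N)Q$. When $M=0$, the measure and the transport term are read as zero. The identities $\mathbf E[Mf(M)]=N\,\mathbf Ef(M+1)$ and $\operatorname{Var}M=N$ finish the proof. ∎

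## D Proof of Corollary 4.2

We use the bound $\mathbf E(N-M)_+=\frac12\mathbf E|M-N|\le\frac12\sqrt N$.

**(a)** In each argument, $T_c$ is $B$-Lipschitz for the total variation distance $\mathrm{TV}(\nu,Q)=\sup_A|\nu(A)-Q(A)|$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, every $\nu$ satisfies
$$T_c(\widehat P_\lambda,Q)\le T_c(\widehat P_\lambda,\nu)+\kappa\chi^2(\nu\|Q)+\frac{B^2}{16\kappa}.$$
Put $\tau_j=\mathbf E\,T_c(\widetilde P_j,Q)$. Theorem 4.1 with $\kappa=B\sqrt N/4$ gives
$$\mathbf E\,T_c(\widehat P_\lambda,Q)\le\mathbf E\,\tau_{M+1}+\frac B{2\sqrt N}.$$
The sequence $\tau_j$ is nonincreasing, because an empirical distribution is the average of its leave-one-out versions. For $j\le N$, nested samples satisfy $\mathrm{TV}(\widetilde P_j,\widetilde P_N)\le1-j/N$. Thus $\tau_j\le\tau_N+B(1-j/N)_+$ for all $j\ge1$, and $\mathbf E\,\tau_{M+1}\le\tau_N+B/(2\sqrt N)$. ∎

**(b)** For $\epsilon>0$, the triangle inequality and the hypothesis give
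$$W_2^2(\widehat P_\lambda,P_\lambda)\le(1+\epsilon)\Big[W_2^2(\widehat P_\lambda,\nu)+\frac C\epsilon\chi^2(\nu\|P_\lambda)\Big].$$
Apply Theorem 4.1 with $\kappa=C/\epsilon$ and optimize over $\epsilon$ to get
$$\big(\mathbf E\,W_2^2(\widehat P_\lambda,P_\lambda)\big)^{1/2}\le(\mathbf E\,\omega_{M+1}^2)^{1/2}+\sqrt{C/N}.$$

It remains to remove the random sample size. For $1\le j\le N$, put $t=1-j/N$. The conditional mean of $\widetilde P_N$ given its first $j$ points is $\nu=(1-t)\widetilde P_j+tP_\lambda$. Convexity gives
$$\mathbf E\,W_2^2(\nu,P_\lambda)\le\omega_N^2,\qquad W_2^2(\widetilde P_j,\nu)\le t\,W_2^2(\widetilde P_j,P_\lambda).$$
By the triangle inequality, $(1-\sqrt t)\,\omega_j\le\omega_N$. Since $\omega_j$ is nonincreasing, for every $j\ge1$ we obtain
$$\omega_j\le\omega_N\Big(1+\frac{2N}j\Big(1-\frac jN\Big)_+^{1/2}\Big).$$
Using $(M+1)^{-2}\le2/((M+1)(M+2))$ and shifting the Poisson sum by two,
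$$\mathbf E\Big[\frac{N^2}{(M+1)^2}\Big(1-\frac{M+1}N\Big)_+\Big]\le\frac2N\,\mathbf E(N+1-M)_+\le\frac3{\sqrt N}.$$
Minkowski's inequality now gives $(\mathbf E\,\omega_{M+1}^2)^{1/2}\le(1+2\sqrt3\,N^{-1/4})\,\omega_N$, and $2\sqrt3<4$. ∎

**(c)** Let $\widetilde P_N'$ be an independent copy of $\widetilde P_N$. It is $N$-compatible, so Jensen's inequality and Theorem 3.2 give
$$\mathbf E\,W_2^2(\widehat P_\lambda,P_\lambda)\le\mathbf E\,W_2^2(\widehat P_\lambda,\widetilde P_N')\le\mathbf E\,W_2^2(\widetilde P_N,\widetilde P_N').$$
Draw $Z\sim P_\lambda$ independently of both samples. Using the same measurable choice of optimal plans, transport $Z$ independently to a point $U$ of $\widetilde P_N$ and a point $U'$ of $\widetilde P_N'$. Given the samples, $(U,U')$ is a coupling of the two empirical distributions. Given $Z$ alone, $U$ and $U'$ are i.i.d. Hence
$$\mathbf E\,W_2^2(\widetilde P_N,\widetilde P_N')\le\mathbf E\|U-U'\|^2=2\,\mathbf E\big\|U-\mathbf E[U\mid Z]\big\|^2\le2\,\mathbf E\|U-Z\|^2=2\omega_N^2 .\qquad∎$$
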